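# Monge–Kantorovich Fitting With a First-Order Sobolev Budget Is Vector Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Hayase and Kim proposed approximating a probability measure $\rho$ on $\mathbb R^n$, in Wasserstein distance, by a measure $\nu$ carried by an $m$-dimensional parametrized surface of $W^{k,q}$ norm at most $\ell$. We ask whether the optimal $\nu$ is really $m$-dimensional. For absolutely continuous $\rho$ and $m\ge2$, the answer is decided by $k$. If $k=1$ and the Jacobian is measured in the Euclidean norm, then $\nu$ is *purely atomic*, for every budget and every optimizer. The optimal map is never Lipschitz, and for fully supported $\rho$ its image has a dense set of vertices. If $k\ge2$, then as $\ell\to\infty$ all but a vanishing fraction of $\nu$ is absolutely continuous with respect to $\mathcal H^m$. We also show that for every $k$ the optimal $p$-cost has the exact order $\ell^{-pm/(k(n-m))}$.

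## 1. Introduction

### 1.1. Motivation

*Stretch an elastic sheet through a cloud of data so that the data lie as close to it as possible. Which points of the sheet do the data use?*

One expects the closest-point projection to spread the data over the sheet. But suppose we pull a needle of height $\delta$ out of a flat $m$-dimensional sheet. Data at unit distance from the sheet switch to the tip if they lie within about $\sqrt\delta$ of its axis. The average distance therefore drops by about $\delta^{1+m/2}$.

If we pay for first derivatives, a needle of width $\delta$ costs about $\delta^m$. It is profitable when $m\ge3$, and a logarithmic profile breaks the tie when $m=2$. If we pay for derivatives of order $k\ge2$, the natural width is $\delta^{1/k}$. The cost is then $\delta^{m/k}$, and the needle loses.

This heuristic suggests only that smooth sheets are not optimal when $k=1$. The data might still gather on ridges or Cantor sets. We prove that they do not: almost every data point goes to one of countably many tips.

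### 1.2. The General Problem

Let $X\subset\mathbb R^m$ and $\Omega\subset\mathbb R^n$ with $m<n$, and let $\rho$ be a probability measure on $\Omega$. For $f:X\to\Omega$ put
$$\mathcal J_p(f)=\int_\Omega \operatorname{dist}(\omega,f(X))^p\,d\rho(\omega),\qquad \mathcal C(f)=\Big(\sum_{j=0}^k\int_X|D^jf|^q\Big)^{1/q},$$
where $|\cdot|$ is the Euclidean (Frobenius) norm. We study the following problem from [KHK].

> **Problem (HC).** Minimize $\mathcal J_p(f)$ subject to $\mathcal C(f)\le\ell$.

Solutions exist by the direct method [KHK, §3]. They are called *$\ell$-optimizers*, and $J(\ell)$ denotes the optimal value. A minimizer of the soft-penalty functional $\mathcal J_p+\lambda\mathcal C$ solves (HC) for its own budget, so our results apply to it too.

### 1.3. Optimal Transport Interpretation

Write $Y=f(X)$. Fix any Borel map $\pi:\Omega\to X$ with $|\omega-f(\pi\omega)|=\operatorname{dist}(\omega,Y)$, and set
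$$\mu=\pi_\#\rho,\qquad \nu=f_\#\mu .$$
Then $\mathcal J_p(f)=W_p^p(\rho,\nu)$, and $\nu$ is a closest measure to $\rho$ among those carried by $Y$. If $\rho$ is absolutely continuous it is the only one, because closest points are unique almost everywhere. So $\nu$ is the approximation of $\rho$ that (HC) produces, and $\mu$ is its law in the latent space.

### 1.4. Hypotheses

We assume throughout:

- **(H.1)** $X$ is $[0,1]^m$, or the closure of a bounded connected open set with smooth boundary.
- **(H.2)** $\Omega$ is compact and convex, and $0\in\Omega$.
- **(H.3)** $1<q<\infty$ and $kq>m$.
- **(H.4)** $p\ge1$.
- **(H.5)** $\rho$ is absolutely continuous.

For statements about large budgets we add:

- **(H.6)** $\operatorname{supp}\rho\subset\operatorname{int}\Omega$, or $\Omega$ is a polytope, or $\partial\Omega$ is smooth.

### 1.5. Discussion of Main Results

Our main result requires no regularity of the density and no restriction on the budget.

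**Theorem A (Collapse).** *Let $k=1$, $m\ge2$ and $\ell>0$. For every $\ell$-optimizer $f$ and every choice of $\pi$, the measures $\mu$ and $\nu$ are purely atomic.*

This identifies the equation that optimizers solve and describes their shape.

**Corollary B (Shape of Optimizers).** *In the setting of Theorem A, let $x_i$ be the atoms of $\mu$. Then $f$ is nonconstant and:*

1. *There are nonzero vectors $b_i$ with $\sum|b_i|<\infty$ such that, weakly and with natural boundary conditions,*
$$-\operatorname{div}(|Df|^{q-2}Df)+|f|^{q-2}f=\sum_i b_i\delta_{x_i}.$$
2. *$Df\notin L^{m(q-1)/(m-1)}$ near any $x_i$. In particular $f$ is not Lipschitz.*
3. *No $C^1$ curve $(-1,1)\to Y$ passes through any $f(x_i)$ with nonzero velocity. If $\operatorname{supp}\rho=\Omega$, these vertices are dense in $Y$, so no nonempty relatively open part of $Y$ is a $C^1$ submanifold.*

To see what a higher-order budget does, we first need the size of $J(\ell)$.

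**Theorem C (Sharp Rate).** *Take (H.6). For all $k\ge1$ and $m\ge1$,*
$$J(\ell)\asymp \ell^{-\frac{pm}{k(n-m)}}\qquad(\ell\to\infty).$$

**Theorem D (No Collapse for $k\ge2$).** *Take (H.6) and let $k\ge2$, $m\ge1$. Let $\nu^s$ be the part of $\nu$ that is singular with respect to $\mathcal H^m|_Y$. Then $\nu^s(\mathbb R^n)\to0$ as $\ell\to\infty$, uniformly over $\ell$-optimizers. If $\rho$ has a bounded density, then $\nu^s(\mathbb R^n)=O(\ell^{-c})$ for some $c>0$.*

**Remark 1.1.** The paper [KHK] uses an equivalent norm, obtained by summing $q$-th powers coordinate by coordinate. It also allows $\partial X\in C^1$ and $0\notin\Omega$. Theorems C and D hold for every equivalent norm, with the same proofs. Our proof of Theorem A uses the Euclidean structure of the norm, and we do not claim that theorem for the coordinatewise one.

The proof of Theorem A compares the load that the data place on a small ball with the tension of the sheet there. Near a typical point that is not an atom, there are other points serving almost the same data. If load and tension were comparable, a slight tilt would let one of these points take over the data of the others at negligible cost. So non-atoms are *lightly loaded* (Proposition 4.3). At lightly loaded points, we find scales at which the points in use stand only slightly above the surrounding sheet. Points have zero $W^{1,2}$ capacity when $m\ge2$, so a new needle can cheaply rise above them. Hence lightly loaded points carry no mass (Proposition 4.4).

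### 1.6. Consequences for Generative Learning

The value $\mathcal J_p(f)$ is the least reconstruction error of an autoencoder with decoder $f$, and $\pi$ is an optimal encoder. Theorem A says that with a $W^{1,q}$ penalty on the decoder and latent dimension at least two, the optimal encoder almost surely takes its values in a countable codebook.

In [KHK, §§1.6.1, 6.2] it is proposed to build a generator in two steps. One solves (HC), and then finds $\varphi$ such that $f\circ\varphi$ pushes a fixed latent law to $\nu$. It is suggested there that the penalty makes $\varphi$ regular. Suppose $k=1$, $m\ge2$, $\operatorname{supp}\rho=\Omega$, and the latent law has a positive density on a domain. Then $f\circ\varphi$ is nonconstant and, off a null set, takes countably many values. So it is not even in $W^{1,1}_{\rm loc}$. Theorem D shows that this obstruction disappears for $k\ge2$ and large budgets. The experiments of [KHK] have $m=1$ and are not affected.

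### 1.7. Relationships with Existing Work

**Curves and networks.** Principal curves go back to [HS]. Duchamp and Stuetzle [DS] showed that they are unstable under oscillatory perturbations. For curves a length penalty can restore stability [KS], and minimizers have finite total curvature [LS, DF]. Theorem A shows that for surfaces no $W^{1,q}$ penalty has this effect.

Atoms of the projected measure are known to occur at the endpoints of optimal networks [BS, OKK]. Those results give the existence of atoms, and do not say that atoms carry all the mass. In [CDM], one-dimensionality of $\nu$ is built into the problem.

**Surfaces.** For regularized principal manifolds, the literature we know concerns existence, first variations, algorithms and consistency [SMSW, KHK, MP]. We know of no earlier determination of the type of $\nu$ when $m\ge2$. Discrete minimizers arise by a different mechanism for mildly repulsive interaction energies [CFP].

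**Rates.** For $m=k=1$, the exponent in Theorem C is that of the irrigation problem [BOS, MT]. In general, [KHK, §3.3] gives the upper bound $\ell^{-p/(n(k+1/q)-1)}$ and anticipates a better one involving $m$.

**Methods.** The barycenter field comes from [KHK]. We need its nontriviality for $k=1$ as a preliminary step (Lemma 3.4). That property was conjectured in [KHK], and analogues for curves and networks are in [DF, OKK]. Lemma 4.2 follows the comparison method for equations with measure data [M, KM]. Step 1 of Proposition 4.4 is modeled on the growth estimate for the obstacle problem [C]. The coverings in Lemma 2.1 and Proposition 5.1 are in the spirit of [BiS, Y].

## 2. Preliminaries

Balls $B(x,r)$ are closed, $\langle g\rangle_B$ is the Lebesgue mean of $g$ over $B$, and $q'=q/(q-1)$. The volume of a set $E$ is $|E|$, and $E_t$ is its $t$-neighborhood. The symbols $\lesssim$ and $\asymp$ hide multiplicative constants.

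### 2.1. Tubes Around Sobolev Images

**Lemma 2.1.** *Let $Q\subset\mathbb R^m$ be a cube, $s>m$, and $g\in W^{1,s}(Q;\mathbb R^n)$. Then $g(Q)$ is covered by $\lesssim 1+t^{-m}|Q|\langle|Dg|^s\rangle_Q^{m/s}$ balls of radius $t$. Hence*
$$|g(Q)_t|\lesssim t^n+t^{n-m}|Q|\,\langle|Dg|^s\rangle_Q^{m/s}.$$

*Proof.* Let $a^s=\langle|Dg|^s\rangle_Q$, which we may assume is positive. Let $\sigma=(a^s+|Dg|^s)\,dy$ on $Q$. For $x\in Q$, take the largest $r\le\operatorname{diam}Q$ with $\sigma(B(x,r))\le a^{s-m}t^m$. Then $r\lesssim t/a$, and Morrey's inequality gives $\operatorname{osc}_{B(x,r)\cap Q}g\lesssim t$.

If some $r$ equals $\operatorname{diam}Q$, we are done. Otherwise each of these balls has $\sigma$-mass exactly $a^{s-m}t^m$. By Besicovitch's covering theorem, $\lesssim|Q|a^mt^{-m}$ of them cover $Q$. ∎

Suppose $f:X\to\Omega$ and $\mathcal C(f)\le\ell$. Stein's extension theorem [S] gives a compactly supported extension to $\mathbb R^m$ with $\|f\|_\infty\lesssim1$ and $\|f\|_{W^{k,q}}\lesssim\ell$. The Gagliardo–Nirenberg inequality [N] then gives
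$$\|D^jf\|_{L^{kq/j}}\lesssim\|D^kf\|_{L^q}^{j/k}\|f\|_\infty^{1-j/k}\lesssim\ell^{j/k}\qquad(1\le j\le k).\tag{2.1}$$
By Lemma 2.1 with $s=kq$, we have $\mathcal H^m(Y)<\infty$ and
$$|Y_t|\lesssim \ell^{m/k}t^{n-m}\qquad(t\le1\le\ell).\tag{2.2}$$
In particular $\rho(Y)=0$.

### 2.2. $q$-Harmonic Maps

Let $q\ge2$. For matrices put $S(A)=|A|^{q-2}A$ and $V(A)=|A|^{(q-2)/2}A$. The map $V$ is a bijection, and
$$|V(A)-V(A')|^2\asymp(|A|+|A'|)^{q-2}|A-A'|^2\asymp(S(A)-S(A')):(A-A').\tag{2.3}$$
If $h\in W^{1,q}(B;\mathbb R^n)$ solves $\operatorname{div}S(Dh)=0$ in a ball $B$ of radius $r$, then for every constant matrix $V_0$,
$$\sup_{B/2}|Dh|^q\lesssim\langle|Dh|^q\rangle_B,\qquad r^2\langle|D[V(Dh)]|^2\rangle_{B/2}\lesssim\langle|V(Dh)-V_0|^2\rangle_B.\tag{2.4}$$
The first bound is Uhlenbeck's theorem [U]. The second is the standard Caccioppoli inequality. One obtains it, using difference quotients, by testing the $i$-th derivative of the system with $\zeta^2(\partial_ih-Ae_i)$, where $\zeta$ is a cutoff and $V(A)=V_0$. See also [GM, DSV].

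## 3. Optimality Conditions When $k=1$

In Sections 3 and 4 we have $k=1$ and $q>m\ge2$, and $f$ is an $\ell$-optimizer with $\ell>0$. Constants may depend on $f$ and $\rho$.

### 3.1. Setup

Let $\mathcal E=\mathcal C^q$. By (H.2), composing a map with the projection onto $\Omega$ increases neither $\mathcal E$ nor $\mathcal J_p$. So $f$ minimizes $\mathcal J_p$ among all $\mathbb R^n$-valued maps $g$ with $\mathcal E(g)\le\mathcal E(f)$. Also $\mathcal E(f)>0$, since the zero map is beaten by a short segment from $0$ toward a nonzero point of $\operatorname{supp}\rho$.

Disintegrate $\rho=\int\rho_x\,d\mu(x)$ along $\pi$. The *residual* $z(\omega)=\omega-f(\pi\omega)$ is nonzero $\rho$-a.e. The *barycenter field* and its action on perturbations are
$$F(x)=\int p|z|^{p-2}z\,d\rho_x,\qquad G(\xi)=\int F\cdot\xi\,d\mu .$$
The derivative of $\mathcal E$ at $f$ is $T(\xi)=q\int_X\big(|f|^{q-2}f\cdot\xi+S(Df):D\xi\big)$. For $|\xi|\le1$,
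$$\mathcal E(f+\xi)-\mathcal E(f)=T(\xi)+O(\mathcal Q(\xi)),\qquad \mathcal Q(\xi)=\int_X\big(|\xi|^2+|Df|^{q-2}|D\xi|^2+|D\xi|^q\big).\tag{3.1}$$

To treat boundary points together with interior ones, we extend $f$ by even reflection to a neighborhood $U=X_{r_0}$. For smooth $\partial X$ we use the reflection $R$ along normals, and for the cube we use iterated reflections in the faces. The extension still has image $Y$. Define a finite measure on $U$ by
$$M=\mu+(\text{reflected copies of }\mu)+(1+|Df|^q)\,dy .$$
For $B=B(x,r)$ with $x\in X$ and $r\le r_0$, set $a(x,r)=\langle|Df|^q\rangle_B^{1/q}$. With $\alpha=1-m/q>0$,
$$\operatorname{osc}_Bf\lesssim ra\lesssim r^\alpha,\qquad r^m(1+a^q)\lesssim M(B).\tag{3.2}$$
By differentiation of measures, for $\mu$-a.e. $x$ there is $C_x$ with
$$M(B(x,r))\le C_x\,\mu(B(x,r))\quad\text{for all small }r.\tag{3.3}$$

Finally, the *gap* measures how far $y\in U$ is from being chosen by $\omega$:
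$$\gamma(\omega,y)=|\omega-f(y)|^2-|z(\omega)|^2\ge0 .$$
If $\pi\omega'=y$, then
$$\gamma(\omega,y)\le\gamma(\omega,y)+\gamma(\omega',\pi\omega)=2(\omega-\omega')\cdot(f(\pi\omega)-f(y)).\tag{3.4}$$

### 3.2. The Multiplier

Put $\lambda=G(f)/(q\,\mathcal E(f))$.

**Lemma 3.1.** *Let $\xi_j\to0$ in $W^{1,q}$, and let Borel maps $\pi_j:\Omega\to X$ converge uniformly to $\pi$. With $\Delta_j=\mathcal E(f+\xi_j)-\mathcal E(f)$,*
$$\int|\omega-(f+\xi_j)(\pi_j\omega)|^p\,d\rho-\mathcal J_p(f)+\lambda\Delta_j\ge-o(|\Delta_j|).\tag{3.5}$$
*Moreover $G=\lambda T$ and $\lambda\ge0$.*

*Proof.* The map $(1-s_j)(f+\xi_j)$ has energy $\mathcal E(f)$ for some $s_j=(1+o(1))\Delta_j/(q\mathcal E(f))$. The points $y_j(\omega)=(f+\xi_j)(\pi_j\omega)$ converge uniformly to $f(\pi\omega)$. Since $z\ne0$ a.e., optimality and dominated convergence give
$$\mathcal J_p(f)\le\int|\omega-(1-s_j)y_j|^p\,d\rho=\int|\omega-y_j|^p\,d\rho+s_j(G(f)+o(1)).$$
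This is (3.5). Taking $\pi_j=\pi$ and $\xi_j=\pm\xi/j$ gives $G(\xi)=\lambda T(\xi)$. Comparing $f$ with $(1-s)f$ for $s\downarrow0$ gives $G(f)\ge0$. ∎

### 3.3. Spikes Cannot Be Cheap

Let
$$\varpi(\omega,\delta)=\sup_{0<|v|\le\delta}|v|^{-1}\big||z-v|^p-|z|^p+p|z|^{p-2}z\cdot v\big| .$$
This is bounded for $\delta\le1$, and decreases to $0$ a.e. as $\delta\downarrow0$. Call a compact set $K\subset\operatorname{supp}\mu$ *good* if the following hold.

- **(K1)** The map $x\mapsto\rho_x$ is weakly continuous on $K$, and $\rho_x$ is concentrated on $\pi^{-1}(x)\setminus Y$ for every $x\in K$.
- **(K2)** $\mu(B(x,r))^{-1}\int_{\pi^{-1}B(x,r)}\varpi(\omega,\delta)\,d\rho\to0$ as $(r,\delta)\to0$, uniformly in $x\in K$.

The limit in (K2) holds at $\mu$-a.e. $x$, by differentiation of measures and monotonicity in $\delta$. By the theorems of Lusin and Egorov, countably many good sets cover $\mu$-almost all of $X$.

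**Lemma 3.2.** *Let $K$ be good, and let $B_j=B(x_j,r_j)$ with $x_j\in K$ and $r_j\to0$. Let $\xi_j$ be Lipschitz maps vanishing outside $B_j$, with $|\xi_j|\le\delta_j$ and $0<\delta_j\to0$. Suppose there are $c>0$, points $y_j\in B_j\cap X$ and Borel sets $D_j\subset\pi^{-1}(B_j)$ such that*
$$\rho(D_j)\ge c\,\mu(B_j),\qquad 2z\cdot(\xi_j(y_j)-\xi_j(\pi\omega))-\gamma(\omega,y_j)\ge c\,\delta_j\ \text{ on }D_j.\tag{3.6}$$
*Then neither of the following can hold:*

- *(a) $\lambda>0$ and $\mathcal Q(\xi_j)=o(\delta_j\mu(B_j))$;*
- *(b) $\lambda=0$, $T(\xi_j)=0$ and $\mathcal Q(\xi_j)=O(\delta_j\mu(B_j))$.*

*Proof.* Let $\pi_j=y_j$ on $D_j$ and $\pi_j=\pi$ elsewhere. Expanding the squares on $D_j$ gives
$$|\omega-(f+\xi_j)(\pi\omega)|^2-|\omega-(f+\xi_j)(y_j)|^2\ge c\delta_j-o(\delta_j).$$
Condition (3.6) forces $|z|\ge c/4$ and $\gamma=O(\delta_j)$ on $D_j$. So both distances lie in a fixed compact subinterval of $(0,\infty)$, and their $p$-th powers also differ by $\gtrsim\delta_j$. Using (K2), we get $c'>0$ with
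$$\int|\omega-(f+\xi_j)(\pi_j\omega)|^p\,d\rho\le\mathcal J_p(f)-G(\xi_j)-(c'-o(1))\,\delta_j\mu(B_j).$$

In either case $\mathcal Q(\xi_j)\to0$, so $\xi_j\to0$ in $W^{1,q}$. Also $|G(\xi_j)|\lesssim\delta_j\mu(B_j)$. By (3.1) and $G=\lambda T$, both cases give $\Delta_j=O(\delta_j\mu(B_j))$ and $\lambda\Delta_j-G(\xi_j)=o(\delta_j\mu(B_j))$. This contradicts (3.5). ∎

### 3.4. Positivity of the Multiplier

**Lemma 3.3.** *Suppose $\rho_x$ is concentrated on $\pi^{-1}(x)$ and $F(x)=0$. Then for $\rho_x$-a.e. $\omega$ there is $\Lambda<\infty$ with*
$$\gamma(\omega,y)\le\Lambda|f(y)-f(\pi\omega)|^2\quad\text{for all }y.\tag{3.7}$$
*If in addition $\operatorname{supp}\rho_x$ has positive volume, then $f$ is constant.*

*Proof.* The set
$$P=\{v:\ 2v\cdot(f(y)-f(x))\le|f(y)-f(x)|^2\text{ for all }y\}$$
is closed and convex. It contains the convex hull $P_0$ of $\{0\}\cup(\operatorname{supp}\rho_x-f(x))$.

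The origin lies in the relative interior of $P_0$. Otherwise some linear functional is nonnegative and not identically zero on $P_0$, and that functional is positive at $F(x)$. So for $\rho_x$-a.e. $\omega$ there is $c>0$ with $-cz(\omega)\in P$. This gives (3.7) with $\Lambda=1+1/c$.

Under the additional assumption, $P$ contains a ball around $0$. Then $f(x)$ is an isolated point of the connected set $Y$. ∎

**Lemma 3.4.** $\lambda>0$.

*Proof.* Suppose $\lambda=0$. Then $G=0$, so $F=0$ $\mu$-a.e. By Lemma 3.3 there are $\Lambda$, a unit vector $v$, and a set $W$ with $\rho(W)>0$ on which (3.7) holds and $z\cdot v\ge1/\Lambda$. Pick $x$ in a good set such that (3.3) holds and $\rho(W\cap\pi^{-1}B)\gtrsim\mu(B)$ for all small $B=B(x,r)$.

Put $t=(r^{-m}\mu(B))^{1/q}$. Then $1+a(x,r)\lesssim t$, and $rt\to0$ as $r\to0$. Let $\delta=\Lambda_1(rt)^2$. By (3.2) and (3.7), a large fixed $\Lambda_1$ ensures $\gamma(\omega,y)\le\delta/\Lambda$ for $\omega\in W\cap\pi^{-1}B$ and $y\in B$.

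Inside $B$ take four disjoint balls of radius $\asymp r$ centered in $X$. Some two of them together receive at most half of the mass of $W\cap\pi^{-1}B$. Let $\eta_1,\eta_2$ be cone functions of height one on these two. After relabeling, there is $\tau\in[-1,1]$ such that $\xi=\delta(\eta_1+\tau\eta_2)v$ satisfies $T(\xi)=0$.

Now (3.6) holds for the center of the first ball and for the part of $W\cap\pi^{-1}B$ that projects outside both balls. Since $\delta/r\le t$ for small $r$,
$$\mathcal Q(\xi)\lesssim\delta^2r^{m-2}t^{q-2}=\Lambda_1\delta\mu(B).$$
Letting $r\to0$ contradicts Lemma 3.2(b). ∎

## 4. The Optimal Measure Is Atomic

### 4.1. Load and Tension

**Lemma 4.1.** *For $B=B(x,r)$ with $x\in X$ and $r\le r_0$, and for $\xi\in W_0^{1,q}(B;\mathbb R^n)$,*
$$\Big|\int_BS(Df):D\xi\Big|\lesssim r\,M(B)\,\langle|D\xi|^q\rangle_B^{1/q}.\tag{4.1}$$

*Proof.* If $B\subset X$, the identity $T=G/\lambda$ bounds the left side by $CM(B)\|\xi\|_\infty$, and Morrey's inequality applies.

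Otherwise, for smooth $\partial X$, test the identity with $\xi+\xi\circ R$ on $X$ and change variables in the second term. On $B$, the matrix $DR$ is within $Cr$ of an orthogonal matrix. So we get the same bound up to an error $Cr\int_B|Df|^{q-1}|D\xi|$. Hölder's inequality and (3.2) bound this error by the right side of (4.1). For the cube, sum over the reflections; there is no error term. ∎

Define the *tension*, its fluctuating part, and the *load ratio* by
$$\Phi(x,r)=r^{m-1}a(x,r)^{q-1},\qquad \Psi(x,r)=r^{m-1}\big\langle|V(Df)-\langle V(Df)\rangle_B|^2\big\rangle_B^{1/q'},\qquad\theta(x,r)=\frac{M(B)}{\Phi(x,r)}.$$
Since $|V(A)|^2=|A|^q$, we have $\Psi\le\Phi$. We allow $\theta=\infty$. For $x\in\operatorname{supp}\mu$, also put
$$N(x,r)=\frac{\Psi(x,r)+M(B(x,r))}{\mu(B(x,r/8))}\ge1 .$$

**Lemma 4.2.**

- *(a) For $x\in X$ and $s\le r\le r_0$, $\ \Phi(x,s)\lesssim\Phi(x,r)+M(B(x,r))$.*
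- *(b) $\sup_{r\le r_0}\int N(x,r)\,d\mu(x)<\infty$.*

*Proof.* Let $h$ minimize $\int_B|Dh|^q$ subject to $h=f$ on $\partial B$. Taking $\xi=f-h$ in (4.1) and using (2.3) gives
$$\langle|V(Df)-V(Dh)|^2\rangle_B^{1/q'}\lesssim r^{1-m}M(B).\tag{4.2}$$

(a) For $\tau\le\frac14$, (4.2) and the first bound in (2.4) give
$$\Phi(x,\tau r)\le C\tau^{m-1}\Phi(x,r)+C_\tau M(B).$$
Since $m\ge2$, we can fix $\tau$ with $C\tau^{m-1}\le\frac12$ and iterate.

(b) Let $\Sigma(r)$ be the supremum of $\sum_{x\in P}\Psi(x,r)$ over $r/8$-separated sets $P\subset X$. Take a maximal such $P$, and any $\tau r/8$-separated $P'\subset X$. Assign each point of $P'$ to a point of $P$ within distance $r/8$.

The points $x'$ assigned to a given $x$ number $\lesssim\tau^{-m}$. Their balls $B'=B(x',\tau r)$ lie in $B(x,r/2)$ and have bounded overlap. Poincaré's inequality for $V(Dh)$ on each $B'$, together with (2.4), gives
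$$\sum_{x'}\big\langle|V(Df)-\langle V(Df)\rangle_{B'}|^2\big\rangle_{B'}\lesssim\tau^{2-m}\big\langle|V(Df)-\langle V(Df)\rangle_B|^2\big\rangle_B+\tau^{-m}\langle|V(Df)-V(Dh)|^2\rangle_B .$$
By Hölder's inequality for the sum and (4.2),
$$\sum_{x'}\Psi(x',\tau r)\lesssim\tau^{1-2/q}\,\Psi(x,r)+\tau^{-1}M(B).$$
Summing over $x\in P$ gives $\Sigma(\tau r)\le C\tau^{1-2/q}\Sigma(r)+C_\tau$. Since $q>2$, we can fix $\tau$ so that the coefficient is at most $\frac12$. As $\Sigma$ is bounded on $[\tau r_0,r_0]$, it is bounded on $(0,r_0]$.

Now partition $\mathbb R^m$ into cubes $Q$ of diameter $r/8$. Then
$$\int_QN\,d\mu\le\sup_{x\in Q\cap X}\big(\Psi(x,r)+M(B(x,r))\big).$$
The cubes split into boundedly many $r/8$-separated families. So the sum over $Q$ is $\lesssim\Sigma(r)+M(U)$. ∎

### 4.2. Non-Atoms Are Lightly Loaded

**Proposition 4.3.** *For $\mu$-a.e. $x$ with $\mu(\{x\})=0$, we have $\theta(x,r)\to0$ as $r\to0$.*

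*Proof.* We may assume that $x$ satisfies (3.3), lies in a good set $K$, and is a $\mu$-density point of $K$. Suppose $\theta(x,s_j)\gtrsim1$ along a sequence $s_j\to0$.

*Choosing the scale.* Let $y_j$ be a point of $K\cap B(x,s_j)$ farthest from $x$. Put $r_j=|y_j-x|$ and $B_j=B(x,r_j)$. Since $x$ is not an atom, $r_j>0$. For large $j$ we have $\mu(B_j)\ge\frac12\mu(B(x,s_j))$. Hence Lemma 4.2(a) gives
$$\Phi(x,r_j)\lesssim M(B(x,s_j))\lesssim\mu(B_j).$$
Define $t_j$ by $r_j^{m-1}t_j^{q-1}=\mu(B_j)$. Then $a(x,r_j)\lesssim t_j$ and $\operatorname{osc}_{B_j}f\lesssim r_jt_j$. Also $r_jt_j\to0$, because $q>m$.

*The gaps are small.* By (K1) there are a unit vector $v$ and $c>0$ such that the compact set
$$L=\{\omega\in\operatorname{supp}\rho_x:(\omega-f(x))\cdot v\ge2c\}$$
has $\rho_x(L)>c$. Given $\kappa>0$, cover $L$ by finitely many open balls of radius $\kappa$ centered on $L$. For $y\in K$ close to $x$, weak continuity shows that $\rho_y$ charges each of these balls and that $\rho_y(L_\kappa)>c$. In particular, every point of $L_\kappa$ is within $3\kappa$ of $\pi^{-1}(y)$.

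Choose $\kappa_j\to0$ so slowly that these properties hold for all $y\in K\cap B_j$. Let $W_j=L_{\kappa_j}\cap\pi^{-1}(B_j)$. For large $j$ we have $\rho(W_j)\ge\frac c2\mu(B_j)$. On $W_j$ we have $z\cdot v\ge c$ and, by (3.4),
$$\gamma(\omega,x)+\gamma(\omega,y_j)\lesssim\kappa_jr_jt_j .$$

*Tilting.* Let $\delta_j=\sqrt{\kappa_j}\,r_jt_j$, so that both gaps are $o(\delta_j)$. Let $\eta_j(y)=(1-|y-x|/r_j)_+$, which equals $1$ at $x$ and $0$ at $y_j$.

If $\eta_j\circ\pi\le\frac12$ on at least half of the mass of $W_j$, take $\xi_j=\delta_j\eta_jv$ and send that part to $x$. Otherwise take $\xi_j=-\delta_j\eta_jv$ and send the complementary part to $y_j$. In both cases (3.6) holds. Moreover,
$$\mathcal Q(\xi_j)\lesssim\delta_j^2r_j^m+\delta_j^2r_j^{m-2}t_j^{q-2}\lesssim(\delta_j+\sqrt{\kappa_j})\,\delta_j\mu(B_j).$$
This contradicts Lemma 3.2(a). ∎

### 4.3. Lightly Loaded Points Carry No Mass

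**Proposition 4.4.** *The set of $x\in X$ with $\theta(x,2^{-j})\to0$ is $\mu$-null.*

*Proof.* Suppose not. By Egorov's theorem, the convergence is uniform on a subset $Z$ of some good set, with $\mu(Z)>0$. Let $\mathbb P$ be $\rho$ conditioned on $\pi^{-1}(Z)$. We consider only $j\ge j_0$, where $j_0$ is so large that $r_j=2^{-j}\le r_0$ and $\theta(\cdot,r_j)\le1$ on $Z$.

Let $\phi\ge0$ be a smooth radial function of integral one, supported in the open unit ball and positive on $B(0,\frac12)$. Put $\phi_r=r^{-m}\phi(\cdot/r)$. For $\omega\in\pi^{-1}(Z)$ write $x=\pi\omega$, and let $a_j,\theta_j,N_j$ be the values at $(x,r_j)$. Define
$$g_j=\int\gamma(\omega,y)\,\phi_{r_j}(y-x)\,dy,\qquad b_j=r_ja_j\theta_j=\frac{r_j^{2-m}M(B(x,r_j))}{a_j^{q-2}} .$$
Thus $g_j$ measures how far $f(x)$ stands out from the sheet at scale $r_j$, and $b_j$ is the deflection that the load would cause if it were spread evenly. We will find scales at which $g_j\lesssim b_j$. By (3.2),
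$$g_j+b_j\lesssim r_ja_j\lesssim r_j^\alpha,\qquad(r_ja_j)^2\lesssim b_j.\tag{4.3}$$

**Step 1: a one-scale inequality.** We claim that for every $\varepsilon\in(0,1)$,
$$(1-\varepsilon)g_j\le g_{j+1}+C_\varepsilon N_jb_j.\tag{4.4}$$
Drop the index from $r,a,b,\theta,N$, and let $B=B(x,r)$. Put $\chi=(\Psi/\Phi)^{q'}$. Since $\Psi\le NM(B)$,
$$\chi\le\Psi/\Phi\le N\theta,\qquad\text{and so}\qquad ra\chi\le Nb.\tag{4.5}$$
Let $\chi_0\le\frac12$ be a constant, to be chosen in terms of $\varepsilon$. If $\chi>\chi_0$, then $g_j\lesssim ra\le Nb/\chi_0$, and (4.4) holds. So assume $\chi\le\chi_0$.

Define $A$ by $V(A)=\langle V(Df)\rangle_B$. Then $|A|^q=(1-\chi)a^q$ and $\langle|V(Df)-V(A)|^2\rangle_B=\chi a^q$. Put $w=|Df|^{q-2}$ and $\bar w=|A|^{q-2}$. Considering separately $|Df-A|\le|A|/2$ and its complement, we find
$$|w-\bar w|\lesssim|A|^{-1}(|A|+|Df|)^{q-2}|Df-A|.$$
By (2.3) and Cauchy–Schwarz,
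$$\langle|Df-A|\rangle_B\lesssim a\sqrt\chi,\qquad\langle|w-\bar w|\rangle_B\lesssim\bar w\sqrt\chi,\qquad\langle|w-\bar w||Df-A|\rangle_B\lesssim\bar w\,a\chi.\tag{4.6}$$

Write $\gamma=\gamma(\omega,\cdot)$. By (3.2) and (4.3), on $B$ we have
$$\nabla\gamma=-2(Df)^{\mathsf T}(\omega-f)=-2A^{\mathsf T}z+O(|Df-A|+b/r).\tag{4.7}$$
Integrate (4.7) against $\phi_{r/2}(\cdot-x)$, and integrate the left side by parts. Since $\gamma\ge0$, we have $\langle|\gamma|\rangle_{B/2}\lesssim g_j$. Therefore
$$r|A^{\mathsf T}z|\lesssim g_j+ra\sqrt\chi+b.\tag{4.8}$$

The function $(\phi_r-\phi_{r/2})(\cdot-x)$ is radial about $x$ and has integral zero. So it equals $\Delta\psi$ for a smooth $\psi$ compactly supported in $B$, with $|\psi|+r|\nabla\psi|\lesssim r^{2-m}$. For $\xi=\psi\,(\omega-f)$ we compute
$$S(Df):D\xi=-\tfrac12w\nabla\gamma\cdot\nabla\psi-\psi|Df|^q,\qquad\langle|D\xi|^q\rangle_B^{1/q}\lesssim r^{1-m}.$$
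Hence (4.1) gives
$$\Big|\int w\nabla\gamma\cdot\nabla\psi\Big|\lesssim r^{2-m}M(B)\asymp\bar w\,b .$$
On the other hand, $g_j-g_{j+1}=-\int\nabla\gamma\cdot\nabla\psi$. Combining these facts with (4.5)–(4.8),
$$|g_j-g_{j+1}|\lesssim b+\frac r{\bar w}\langle|w-\bar w||\nabla\gamma|\rangle_B\lesssim b+\sqrt\chi\,g_j+ra\chi\lesssim\sqrt{\chi_0}\,g_j+Nb .$$
A small $\chi_0$ gives (4.4).

**Step 2: finding good scales.** We claim that, with $H_j=g_j+b_j$, the ratio $b_j/H_j$ does not tend to $0$ in $\mathbb P$-probability.

We have $a_{j+1}\lesssim a_j$ and $M(B(x,r_j))\le N_jM(B(x,r_{j+1}))$, so $b_j\lesssim N_jb_{j+1}$. Fix $\varepsilon$ with $(1-\varepsilon)^{-1}=2^{\alpha/2}$. Then (4.4) gives
$$\log\frac{H_j}{H_{j+1}}\le\log\Big(2^{\alpha/2}+CN_j^2\,\frac{b_{j+1}}{H_{j+1}}\Big).$$
By Lemma 4.2(b), the $N_j$ are bounded in $L^1(\mathbb P)$. The right side lies between $0$ and $C+2\log N_j$, so it is uniformly integrable. If the claim failed, the right side would tend to $\frac\alpha2\log2$ in probability, and hence in mean.

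By (3.2) and (4.3), each $H_j$ lies between positive constants depending only on $j$. So we may take expectations and sum, obtaining
$$\mathbb E\log(H_{j_0}/H_j)\le(\tfrac\alpha2\log2+o(1))\,j .$$
But (4.3) shows that the left side is at least $\alpha j\log2-C$. This proves the claim.

Combine the claim with Markov's inequality for $N_j$ and with $z\ne0$ a.e. We obtain $\Lambda$, a unit vector $v$, and infinitely many $j$ for which
$$W_j=\{\omega\in\pi^{-1}(Z):\ g_j\le\Lambda b_j,\ \ N_j\le\Lambda,\ \ z\cdot v\ge1/\Lambda\}$$
has $\rho(W_j)\ge1/\Lambda$. From now on we use only these $j$, and constants may depend on $\Lambda$.

**Step 3: localizing.** Let $r=r_j$, and take a maximal $r/8$-separated subset of $\pi(W_j)$. By bounded overlap, it contains a point $x$ such that $W=W_j\cap\pi^{-1}B(x,r/8)$ has $\rho(W)\gtrsim\mu(B(x,r/8))$. Let $B=B(x,r)$, and let $a,b,\theta,\chi$ refer to $(x,r)$. Since $N(x,r)\le\Lambda$,
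$$\rho(W)\asymp\mu(B)\asymp M(B).$$

Let $\omega\in W$ and $x'=\pi\omega$. Then $M(B(x',r))\le\Lambda\mu(B(x',r/8))\le\Lambda M(B)$. By (4.5), $\chi\le\Lambda\theta\to0$. So for large $j$,
$$a(x',r)^q\gtrsim\langle|V(Df)|^2\rangle_{B(x,r/2)}\gtrsim a^q .$$
Thus $b_j(\omega)\lesssim b$. Since $B(x,r/4)\subset B(x',r/2)$, we conclude that
$$\langle\gamma(\omega,\cdot)\rangle_{B(x,r/4)}\lesssim b\qquad\text{for all }\omega\in W.\tag{4.9}$$

**Step 4: a random needle.** Because $m\ge2$, for each $\kappa\in(0,\frac12)$ there is a Lipschitz $\eta:\mathbb R^m\to[0,1]$, supported in $B(0,\kappa)$, with $\eta(0)=1$ and $\int|\nabla\eta|^2\le\kappa$. For instance, take $\eta(y)=\min\{1,\tau\log_+(\kappa/|y|)\}$ with $\tau$ small.

Choose $y$ uniformly at random in $X\cap B(x,r/4)$, a set of volume $\asymp r^m$. Put
$$\delta=\Lambda_1b,\qquad\xi_y=\delta\,\eta\Big(\frac{\cdot-y}{r}\Big)v .$$
Call $\omega\in W$ *lost* if $\gamma(\omega,y)>\delta/\Lambda$ or $|\pi\omega-y|\le\kappa r$. By (4.9), the expected lost mass is at most $C(\Lambda_1^{-1}+\kappa^m)\rho(W)$. Fix $\Lambda_1$ so that this is at most $\rho(W)/8$ for all small $\kappa$. By Fubini's theorem,
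$$\mathbb E_y\mathcal Q(\xi_y)\lesssim\delta^2r^m+\kappa\,a^{q-2}\delta^2r^{m-2}+C_\kappa\delta^qr^{m-q}\lesssim\big(\delta+\kappa+C_\kappa\theta^{q-2}\big)\,\delta M(B).$$
We have $\delta\to0$, $\theta\to0$ and $q>2$. So if $\kappa=\kappa_j\to0$ slowly enough, the right side is $o(\delta\mu(B))$.

By Markov's inequality, some $y$ loses at most half of the mass of $W$ and has $\mathcal Q(\xi_y)\le2\,\mathbb E_y\mathcal Q(\xi_y)$. Every $\omega\in W$ that is not lost satisfies
$$2z\cdot(\xi_y(y)-\xi_y(\pi\omega))-\gamma(\omega,y)\ge2\delta/\Lambda-\delta/\Lambda .$$
So (3.6) holds, and we have contradicted Lemma 3.2(a). ∎

### 4.4. Proofs of Theorem A and Corollary B

*Proof of Theorem A.* By Propositions 4.3 and 4.4, $\mu$-a.e. point is an atom. The same then holds for $\nu=f_\#\mu$. ∎

*Proof of Corollary B.* If $f$ were constant, every Borel map $\Omega\to X$ would be an allowed $\pi$. Some such map has a non-atomic pushforward, which contradicts Theorem A.

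(1) The identity $G=\lambda T$ is the stated equation, with $b_i=\mu(\{x_i\})F(x_i)/(q\lambda)$. Each $\rho_{x_i}$ is a normalized restriction of $\rho$, so its support has positive volume. Lemma 3.3 then gives $F(x_i)\ne0$.

(2) Test the equation with $(1-|y-x_i|/r)_+\,b_i$ and let $r\to0$. This gives
$$\liminf_{r\to0}\ r^{-1}\int_{X\cap B(x_i,r)}|Df|^{q-1}>0 .$$
If $|Df|^{q-1}$ were in $L^{m/(m-1)}$ near $x_i$, Hölder's inequality would make this limit zero.

(3) The velocity of such a curve is orthogonal to $\omega-f(x_i)$ for all $\omega\in\pi^{-1}(x_i)$. This set has positive volume, so the velocity is zero.

Now let $\operatorname{supp}\rho=\Omega$. Data within distance $\varepsilon$ of a point of $Y$ project within $2\varepsilon$ of that point. So $\operatorname{supp}\nu=Y$, and the atoms are dense in $Y$. Since $Y$ has no isolated points, the last assertion follows. ∎

## 5. Large Budgets

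We return to general $k$ and $m$, and take (H.6). Constants no longer depend on $f$ or $\ell$. For $\ell\ge1$ put
$$L=\ell^{1/k},\qquad\varepsilon=L^{-m/(n-m)}.$$

### 5.1. Asymptotics for $J$

*Proof of Theorem C.* Let $\mathcal C(f)\le\ell$. By (2.2), $|Y_{c\varepsilon}|\lesssim c^{n-m}$. By (H.5), a small fixed $c$ gives $\rho(Y_{c\varepsilon})\le\frac12$. So $\mathcal J_p(f)\ge\frac12(c\varepsilon)^p$.

For the upper bound, note that $\operatorname{supp}\rho$ is covered by the images of finitely many smooth maps $\Theta:[0,1]^m\times[0,1]^{n-m}\to\Omega$. In the three cases of (H.6), one uses small cubes, simplices, and cones over boundary patches, respectively.

Let $\zeta\in C_c^\infty((0,1)^m;[0,1])$ equal $1$ on a subcube. Let $\sigma:[0,1]^m\to[0,1]^m$ be smooth and map that subcube onto $[0,1]^m$. For each $\Theta$, and each $v$ in an $\varepsilon$-grid of $[0,1]^{n-m}$, consider the patch
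$$y\mapsto\zeta(y)\,\Theta(\sigma(y),v).$$
By (H.2) the patches take values in $\Omega$. They are uniformly bounded in $C^k$, and there are $\lesssim\varepsilon^{m-n}=L^m$ of them.

Rescale the patches to disjoint cubes of side $\asymp1/L$ in $X$, and extend by zero. The resulting map has $\mathcal C(f)\lesssim L^k=\ell$, and its image passes within $C\varepsilon$ of every point of $\operatorname{supp}\rho$. Replacing $\ell$ by a small fixed multiple finishes the proof. ∎

### 5.2. Second Derivatives Prevent Collapse

By (2.2), the tube $Y_t$ has volume $\lesssim L^mt^{n-m}$. When $k\ge2$, the part that projects to an $\mathcal H^m$-null set obeys a better bound. No optimality is needed for this.

**Proposition 5.1.** *Let $k\ge2$ and $\beta=\frac14(1-\frac m{kq})$. Let $f:X\to\Omega$ have $\mathcal C(f)\le\ell$, and let $\mathcal N$ be a Borel set with $\mathcal H^m(\mathcal N)=0$. For $0<t\le1$, the points of $Y_t$ that have a closest point of $Y$ lying in $\mathcal N$ form a set of volume $\lesssim L^mt^{n-m+\beta}$.*

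*Proof.* Extend $f$ as in §2.1. Put $u(y)=f(y/L)$ and $s=kq/2$, so that $s>1$ and $2s>m$. By (2.1),
$$\int_{\mathbb R^m}\big(|Du|^{2s}+|D^2u|^s\big)\lesssim L^m.\tag{5.1}$$
For $E\subset\mathbb R^m$, let $\mathcal V(E)$ be the set of $\omega$ such that $|\omega-u(x)|=\operatorname{dist}(\omega,Y)\le t$ for some $x\in E\cap LX$. We must bound $|\mathcal V(Z)|$ for $Z=u^{-1}(\mathcal N)$.

Let $\tau=t^{1/4}$. The *top cubes* are the half-open grid cubes of side $\tau^3$ that meet $LX$. We also use their dyadic descendants. Put $A_Q=\langle Du\rangle_Q$, and call $Q$ *tame* if $\langle|D^2u|^s\rangle_{3Q}^{1/s}\le\tau^{-2}$.

Suppose $Q$ has side $h$, and that $Q$ or its parent is tame. Since $2s>m$, the Sobolev–Poincaré inequality gives an affine map $P_Q$ with linear part $A_Q$ such that
$$\sup_{3Q}|u-P_Q|\lesssim e:=\tau^{-2}h^2,\qquad e\le\tau h\le t.\tag{5.2}$$
If $Q$ is tame and $Q'$ is a child of $Q$, then also $|A_{Q'}-A_Q|\lesssim\tau^{-2}h$.

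By the weak-type maximal inequality and (5.1), the union of all non-tame cubes has volume $\lesssim L^m\tau^{2s}\le L^m\tau^2$. The top cubes with $3Q\not\subset LX$ also have total volume $\lesssim L^m\tau^2$. By Hölder's inequality, any disjoint family of cubes of these two kinds satisfies
$$\sum_Q|Q|\big(1+\langle|Du|^{2s}\rangle_Q^{m/2s}\big)\lesssim L^m\tau^{2(1-m/2s)}\le L^mt^\beta.\tag{5.3}$$
We sort the top cubes into three classes.

**Case 1: $Q$ is not tame, or $3Q\not\subset LX$.** We have $\mathcal V(Q)\subset u(Q)_t$ and $t^m\le|Q|$. By Lemma 2.1 and (5.3), these cubes contribute $\lesssim L^mt^{n-m+\beta}$.

**Case 2: Case 1 fails, and the least singular value of $A_Q$ is at most $C_1\tau$.** The constant $C_1$ is fixed below. By (5.2), $u(Q)_t$ lies in a box with $m-1$ sides $\lesssim(|A_Q|+1)\tau^3$ and all other sides $\lesssim t$. Its volume is $\lesssim t^{n-m}\tau|Q|(|A_Q|+1)^{m-1}$. By (5.1), these cubes contribute $\lesssim L^mt^{n-m}\tau$.

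**Case 3: the remaining top cubes.** Let $\mathcal S$ be the family of their maximal non-tame descendants. Let $\mathcal T$ be the family of their descendants that lie in no cube of $\mathcal S$. Along a chain of tame cubes, $A_Q$ changes in total by $\lesssim\tau^{-2}\tau^3=\tau$. So for large $C_1$, every $Q\in\mathcal S\cup\mathcal T$ has all singular values $\sigma_i\ge\tau$. We claim that such cubes satisfy
$$|\mathcal V(Q)|\lesssim t^{n-m}|A_Q|^m|Q|\le t^{n-m}\int_Q|Du|^m.\tag{5.4}$$

Write $A_Qv_i=\sigma_iv_i'$, with $(v_i)$ and $(v_i')$ orthonormal. Let $\omega\in\mathcal V(Q)$ have closest point $u(x)$ with $x\in Q$, and put $z=\omega-u(x)$. The points $x\pm hv_i$ lie in $3Q\subset LX$, and
$$u(x\pm hv_i)-u(x)=\pm\sigma_ihv_i'+O(e).$$
Neither image point is closer to $\omega$ than $u(x)$ is. Since $te=\tau^2h^2$, this gives
$$\sigma_ih\,|z\cdot v_i'|\lesssim te+\sigma_i^2h^2+e^2\lesssim\sigma_i^2h^2 .$$
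Also $u(Q)$ has diameter $\lesssim|A_Q|h$ and lies within $Ct$ of the plane $P_Q(\mathbb R^m)$. So $\mathcal V(Q)$ lies in a box with $m$ sides $\lesssim|A_Q|h$ and $n-m$ sides $\lesssim t$. This proves (5.4).

By (5.3) and (5.4), the cubes of $\mathcal S$ contribute $\lesssim L^mt^{n-m+\beta}$.

Let $Z'$ be the part of $Z$ that lies in Case 3 cubes but outside $\bigcup\mathcal S$. At a.e. point of $Z'$, $Du$ is a limit of matrices $A_Q$ with $Q\in\mathcal T$, so it has rank $m$. Since $\mathcal H^m(u(Z'))=0$, the area formula gives $|Z'|=0$. Hence $Z'$ is covered by disjoint cubes of $\mathcal T$ of arbitrarily small total volume, and (5.4) gives $|\mathcal V(Z')|=0$. ∎

*Proof of Theorem D.* Let $\mathcal N$ be an $\mathcal H^m$-null Borel set carrying $\nu^s$. Put $\varsigma=\beta/(n-m+\beta+p)$ and $t=\varepsilon^{1-\varsigma}$. By Theorem C and Markov's inequality, $\rho(\Omega\setminus Y_t)\lesssim\varepsilon^{p\varsigma}$. By Proposition 5.1, the points of $Y_t$ that project into $\mathcal N$ have volume $\lesssim\varepsilon^{m-n}t^{n-m+\beta}=\varepsilon^{p\varsigma}$. Hence
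$$\nu^s(\mathbb R^n)\le C\varepsilon^{p\varsigma}+\sup\{\rho(E):|E|\le C\varepsilon^{p\varsigma}\}.$$
Both assertions follow. ∎

## 6. Conclusion

For $m\ge2$, the order of the Sobolev budget determines what kind of approximation (HC) produces. A first-order budget gives a quantizer with countably many code points. A large budget of higher order gives a measure that is almost entirely $m$-dimensional.

Two questions remain open. The first is whether Theorem A holds for the coordinatewise norm of [KHK]. The second is how many atoms carry most of the mass. Theorem C forces at least a constant times $\ell^{mn/(n-m)}$ of them, and we have not proved a matching upper bound.

## References

- [BiS] M. Š. Birman, M. Z. Solomjak, Piecewise polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* 73 (1967).
- [BOS] G. Buttazzo, E. Oudet, E. Stepanov, Optimal transportation problems with free Dirichlet regions, in *Variational Methods for Discontinuous Structures*, Birkhäuser, 2002.
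- [BS] G. Buttazzo, E. Stepanov, Optimal transportation networks as free Dirichlet regions for the Monge–Kantorovich problem, *Ann. Sc. Norm. Super. Pisa* (5) 2 (2003).
- [C] L. Caffarelli, The obstacle problem revisited, *J. Fourier Anal. Appl.* 4 (1998).
- [CDM] A. Chambolle, V. Duval, J. M. Machado, One-dimensional approximation of measures in Wasserstein distance, arXiv:2304.14781.
- [CFP] J. A. Carrillo, A. Figalli, F. S. Patacchini, Geometry of minimizers for the interaction energy with mildly repulsive potentials, *Ann. Inst. H. Poincaré C* 34 (2017).
- [DF] S. Delattre, A. Fischer, On principal curves with a length constraint, *Ann. Inst. H. Poincaré Probab. Stat.* 56 (2020).
- [DS] T. Duchamp, W. Stuetzle, Extremal properties of principal curves in the plane, *Ann. Statist.* 24 (1996).
- [DSV] L. Diening, B. Stroffolini, A. Verde, Everywhere regularity of functionals with $\varphi$-growth, *Manuscripta Math.* 129 (2009).
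- [GM] M. Giaquinta, G. Modica, Remarks on the regularity of the minimizers of certain degenerate functionals, *Manuscripta Math.* 57 (1986).
- [HS] T. Hastie, W. Stuetzle, Principal curves, *J. Amer. Statist. Assoc.* 84 (1989).
- [KHK] F. Kobayashi, J. Hayase, Y.-H. Kim, Monge-Kantorovich fitting with Sobolev budgets, arXiv:2409.16541.
- [KM] T. Kuusi, G. Mingione, Vectorial nonlinear potential theory, *J. Eur. Math. Soc.* 20 (2018).
- [KS] S. Kirov, D. Slepčev, Multiple penalized principal curves: analysis and computation, *J. Math. Imaging Vision* 59 (2017).
- [LS] X. Y. Lu, D. Slepčev, Average-distance problem for parameterized curves, *ESAIM Control Optim. Calc. Var.* 22 (2016).
- [M] G. Mingione, The Calderón–Zygmund theory for elliptic problems with measure data, *Ann. Sc. Norm. Super. Pisa* (5) 6 (2007).
- [MP] K. Meng, C. Perez, Principal manifold estimation with Riemannian templates, arXiv:2604.04272.
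- [MT] S. Mosconi, P. Tilli, $\Gamma$-convergence for the irrigation problem, *J. Convex Anal.* 12 (2005).
- [N] L. Nirenberg, On elliptic partial differential equations, *Ann. Scuola Norm. Sup. Pisa* 13 (1959).
- [OKK] L. O'Brien, F. Kobayashi, Y.-H. Kim, Structure of average distance minimizers in general dimensions, arXiv:2503.23256.
- [S] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton, 1970.
- [SMSW] A. Smola, S. Mika, B. Schölkopf, R. Williamson, Regularized principal manifolds, *J. Mach. Learn. Res.* 1 (2001).
- [U] K. Uhlenbeck, Regularity for a class of non-linear elliptic systems, *Acta Math.* 138 (1977).
- [Y] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983).
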